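# Resilient consensus after isolating adversarial agents: Asymptotically tight degree bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wei, Zhang, Zhang and Shi lowered the network requirement for resilient consensus of linear agents from $(2F+1)$-robustness to $(F+1)$-robustness by detecting and isolating $F$-locally adversarial attacks. An $(F+1)$-robust network still contains an agent with at least $2F$ neighbors. We determine how far this number can be reduced when the attackers are agents, rather than links, and are all detected. Each agent is a controllable single-input system $(A,B)$ without stable modes, and $\mu=|\det A|$. The agents use a static gain and symmetric weights, both of which may be redesigned after the attack. They must reach consensus within their input constraints from small initial disagreements. For fixed $\mu$, large $F$ and sufficiently many agents, the least possible maximum degree is $F+\Theta(\mu^2\ln F)$. The coefficient of $\mu^2\ln F$ tends to $e$ as $\mu\to\infty$. We also show that, in suitable large networks of degree $F+O(\mu^2\ln(2\mu F))$, one fixed gain and locally computed weights withstand every sequence of detected attacks.

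**Key words:** Resilient consensus, Constrained consensus, Adversarial attacks, Network design, Laplacian eigenratio

## 1 Introduction

A multi-agent system (MAS) resists attacks through redundant communication, and every additional neighbor costs an agent bandwidth and computation. Detecting the attackers reduces the redundancy needed, but two obstacles remain. The normal agents must stay connected once the attackers have been removed. If their dynamics are unstable, the remaining network must also reduce disagreement faster than the dynamics enlarge it.

The related work concerns *resilient consensus* and *graphs under deletion*.

*Resilient consensus:* Mean-subsequence-reduced algorithms tolerate $F$ adversaries in every neighborhood on $(2F+1)$-robust graphs [2]. Robustness of random networks is studied in [3], and detection through two-hop information in [4]. Wei et al. [1] combine a detector with distributed model predictive control (DMPC) for constrained linear agents. Provided that the attacks are detected, they require only $(F+1)$-robustness, and they illustrate the saving by an agent with $F+1$ neighbors. Their convergence proof also needs a gain that stabilizes all disagreement modes of a symmetric Laplacian on the remaining graph. For single-input agents without stable modes, You and Xie [5] showed that such a gain exists exactly when the Laplacian eigenratio is large enough relative to $\mu$.

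*Graphs under deletion:* Adversarial deletion of boundedly many edges at each vertex is studied as local resilience [7] and through cuts of bounded degree [8]. Random deletion of vertices from expanders is treated in [9,10]. Closest to our connectivity question, Nguyen, Scott and Seymour [11] prove that a $K_{t,t}$-free graph of sufficiently large minimum degree contains two nonadjacent subgraphs of prescribed minimum degree. Without attacks, Alon–Boppana bounds limit the eigenratio of weighted graphs [13]. With attacks, the usual eigenvalue argument for Ramanujan graphs gives degree $F+O(\mu\sqrt F)$ for large $F$ (Example 2). We know of no earlier result that determines the necessary excess over $F$.

This leaves the following question. *How many neighbors per agent does a large linear MAS need in order to reach consensus after any $F$-local set of adversarial agents has been isolated?*

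*Contributions:* We assume ideal detection, single-input agents without stable modes, and sufficiently many agents.

- For static gains and symmetric weights, every network needs maximum degree at least
$$F+\big(\max\{\tfrac12,\ e(\mu^2-1)\}-o(1)\big)\ln F\qquad(F\to\infty).$$
This holds even if the gain and weights are optimized after the attack (Theorem 2).
- For large $F$, random regular networks attain this order for every fixed $\mu$, and they attain the constant $e$ as $\mu\to\infty$ (Theorem 3). Thus $F+1$ neighbors are too few, but the maximum degree forced by $(F+1)$-robustness can be asymptotically halved.
- At degree $F+O(\mu^2\ln(2\mu F))$, no global redesign is needed. Each agent keeps one gain and averages over its remaining neighbors (Theorem 1).

Several tools are borrowed. The counting in Lemma 1 follows the first-moment method of [18]. Lemma 2 is a version, uniform over all induced subgraphs, of estimates in [14,15]. We also use the separation inequality of Haemers [16], duality for optimal edge weights as in [17], and random projection [19].

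Section 2 formulates the problem. Sections 3 and 4 design the network and the protocol. Section 5 proves the matching bounds, Section 6 gives two examples, and Section 7 concludes.

*Notations:* $\|\cdot\|$ is the Euclidean or spectral norm, $\|x\|_P^2=x^{\rm T}Px$, $\langle X,Y\rangle={\rm tr}(X^{\rm T}Y)$, and $y^+=\max\{y,0\}$. The indicator vector of $T$ is $\mathbf 1_T$. Sets used as subscripts denote restrictions. The letter $C$ denotes absolute constants that may change from line to line. The *Schur test* states that $\|Q\|^2$ is at most the largest absolute row sum of $Q$ times its largest absolute column sum.

## 2 Preliminaries and problem formulation

### 2.1 Graph theory

Let $\mathcal G=(\mathcal V,\mathcal E)$ be a simple undirected graph on $M\ge2$ agents with adjacency matrix $\mathcal A$. Let $d_T(v)$ be the number of neighbors of $v$ in $T\subseteq\mathcal V$. The *$k$-core* of $T$ is what remains after repeatedly deleting vertices with fewer than $k$ remaining neighbors. This process deletes at most $k|T|$ edges.

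**Definition 1** (Survivor set). A nonempty set $S\subseteq\mathcal V$ is a survivor set if $d_{\mathcal V\setminus S}(v)\le F$ for all $v\in S$.

Survivor sets are exactly the possible sets of normal agents in the presence of $F$-locally adversarial agents. A graph is $(F+1)$-robust exactly when it has no two disjoint survivor sets.

**Remark 1.** Stiebitz [6] proved the following. If $a,b$ are nonnegative integer functions with $d_{\mathcal V}\ge a+b+1$, then $\mathcal V$ splits into nonempty sets $S_1,S_2$ with $d_{S_1}\ge a$ on $S_1$ and $d_{S_2}\ge b$ on $S_2$. Take $a=b=(d_{\mathcal V}-F)^+$. Then every connected graph of maximum degree below $2F$ splits into two survivor sets, so it is not $(F+1)$-robust. It can also be disconnected by $F$-local *link* attacks. The saving obtained below is therefore impossible for adversarial links.

For a set $S$ of size $s$, let $\Pi=I_s-\mathbf 1\mathbf 1^{\rm T}/s$ and
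$$\beta(S)=\min_{\mathcal L}\|\Pi-\mathcal L\|,\tag{1}$$
where $\mathcal L$ ranges over the Laplacians of $\mathcal G[S]$ with symmetric nonnegative weights. For connected $S$ with $s\ge2$, this is the least value of $(\lambda_s-\lambda_2)/(\lambda_s+\lambda_2)$, where $\lambda_2$ and $\lambda_s$ are the second smallest and largest eigenvalues of $\mathcal L$. For disconnected $S$ it equals $1$.

### 2.2 Resilient consensus after isolation

Agent $i$ obeys
$$x_i(t+1)=Ax_i(t)+Bu_i(t),\qquad |u_i(t)|\le\bar u,\tag{2}$$
where $x_i\in\mathbb R^n$, $u_i\in\mathbb R$ and $\bar u>0$.

**Assumption 1.** The pair $(A,B)$ is controllable and $A$ has no eigenvalue in the open unit disk. We write $\mu=|\det A|\ge1$.

**Assumption 2.** Adversarial agents are permanently isolated before their corrupted data are used. Normal agents are never isolated, and the links between them are reliable.

Both assumptions hold throughout. With $\mathcal N_i(t)$ denoting its remaining neighbors, a normal agent applies
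$$u_i(t)=K\sum_{j\in\mathcal N_i(t)}a_{ij}(t)\big(x_i(t)-x_j(t)\big).\tag{3}$$

**Definition 2** ($F$-tolerant graph). The graph $\mathcal G$ is $F$-tolerant if every survivor set $S$ admits a gain $K$ and constant weights $a_{ij}=a_{ji}\ge0$ on $\mathcal G[S]$ that give, for all sufficiently small initial disagreements:

1) *Resilient agreement:* $x_i(t)-x_j(t)\to0$ for all $i,j\in S$.
2) *Constraint satisfaction:* $|u_i(t)|\le\bar u$ for all $i\in S$ and all $t$.

Our objective is to find the least maximum degree of an $F$-tolerant graph when $M$ is large.

## 3 Network design

### 3.1 Random regular networks

Let $d$ be even. Choose independent uniform permutations $\pi_1,\dots,\pi_{d/2}$ of $\mathcal V$, and join each $v$ to every $\pi_a(v)$. For fixed $d$, the numbers of loops and double edges converge to independent Poisson variables [20]. The probability of obtaining a simple graph therefore has a positive limit. Let $\mathcal G$ be conditioned on being simple, and put
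$$L=\ln d,\qquad p=d/M,\qquad \ell=L/p,\qquad W=\mathcal A-p\mathbf 1\mathbf 1^{\rm T}.$$

The function $h(x,\lambda)=x\ln(x/\lambda)-x+\lambda$ is convex and positively homogeneous, hence subadditive. It satisfies
$$\frac{(x-\lambda)^2}{x+\lambda}\le2h(x,\lambda),\qquad x\le h(x,\lambda)+(e-1)\lambda.\tag{4}$$
Here $h(0,0)=0$, $h(x,0)=\infty$ for $x>0$, and $0/0$ is read as $0$.

For $\Lambda>0$, let $\psi(\Lambda)>e\Lambda$ solve $\psi\ln(\psi/(e\Lambda))=4$. Note that $\psi(\Lambda)\to0$ as $\Lambda\to0$.

**Lemma 1.** *Fix $\Lambda>0$, $\eta\in(0,1)$ and an integer $r\ge1$. For each sufficiently large even $d$, the following hold with probability tending to one as $M\to\infty$.*

*(a) For every integer $m\ge\ell$ and all sets $T,Y$ of size at most $m$,*
$$\sum_{v\in Y}\frac{(d_T(v)-p|T|)^2}{d_T(v)+p|T|}\le16mL.$$

*(b) If $|U|\le\Lambda\ell$, the edges meeting $U$ can be oriented with all in-degrees at most $2\psi(\Lambda)L$.*

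*(c) If $|U|\le\Lambda\ell$ and $U$ is partitioned into $U_1,\dots,U_r$, there are $\lambda_i\ge0$ with $\sum_i\lambda_i\le2\Lambda L$ such that all but at most $4\Lambda\ell/\eta$ vertices $v\notin U$ satisfy*
$$\sum_i h(d_{U_i}(v),\lambda_i)\le(1+\eta)L.$$

*(d) Let $T$ be partitioned into $r$ classes, and let $Z\subseteq T^2$ be a union of products of classes. If $|Z|>32\ell|T|$, then at least $p|Z|/4$ pairs in $Z$ are adjacent.*

**Proof.** It suffices to work before conditioning on simplicity. We use two standard facts.

First, consider a uniform arrangement of $r+1$ labels with prescribed counts on at most $M$ sites. It is an independent labeling with the same frequencies, conditioned on an event of probability at least $(M+1)^{-r}$. In (a), (c) and (d) we use at most $d$ such arrangements, and our failure bounds are exponentially small in $M$. We may therefore treat the labels as independent.

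Second, suppose that independent trials fall into disjoint classes with expected counts $\lambda_i$. By Chernoff's bound,
$$\Pr(\text{the counts equal }(x_i))\le\exp\Big(-\sum_i h(x_i,\lambda_i)\Big).\tag{5}$$

(a) We may assume $m\le M$. Let $x_v$ count the indices $a$ with $\pi_a(v)\in T$. By (5), the expectation of $\exp h(x_v,p|T|/2)$ is at most $d$. Hence $\sum_{v\in Y}h(x_v,p|T|/2)>4mL$ has probability at most $e^{-3mL}$. There are at most $(eM/m)^{2m}\le e^{2mL}$ pairs $(T,Y)$. The same bounds hold for the inverse permutations. Subadditivity and (4) give (a).

(b) Write $\psi=\psi(\Lambda)$. Fix a set $Y$ of size $y$ and a subset $U'\subseteq Y$ of size at most $\Lambda\ell$. Put $z=\min\{1,y/(\Lambda\ell)\}$.

If more than $\psi Ly$ edges inside $Y$ meet $U'$, then at least $t=\lceil\psi Ly/2\rceil$ pairs $(v,a)$ with $v\in U'$ have $\pi_a(v)\in Y$, or the same holds for the inverses. Each alternative has probability at most
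$$\binom{|U'|d/2}{t}(y/M)^t\le(ez\Lambda/\psi)^{\psi Ly/2}=(d^{-2}z^{\psi L/2})^y.$$
There are at most $(2eM/y)^y\le(2ed/(z\Lambda L))^y$ choices of $(Y,U')$. For large $d$, the total failure probability is at most $2\sum_{y\ge1}(z/2)^y$, which tends to zero by dominated convergence.

A graph has an orientation with in-degrees at most an integer $q$ if each vertex set $Y$ spans at most $q|Y|$ edges [21]. Take $q=\lceil\psi L\rceil$.

(c) Condition on the arcs $v\mapsto\pi_a(v)$ with both ends in $U$. For each $a$, the arcs leaving $U$ and those entering $U$ are attached to $\mathcal V\setminus U$ by two independent uniform injections. Let $\lambda_i$ be the number of edges between $U_i$ and $\mathcal V\setminus U$, divided by $M-|U|$. Then $\sum_i\lambda_i\le2\Lambda L$.

By (4), at most $(\tau+4\Lambda L+1)^r$ count vectors have $\sum_i h\le\tau$. Summing (5) over unit intervals of $\tau$ shows that a given vertex violates the bound with probability at most $d^{-1-\eta/2}$, for large $d$. At least $y=\lceil4\Lambda\ell/\eta\rceil$ vertices do so with probability at most
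$$(eMd^{-1-\eta/2}/y)^y\le e^{-2\Lambda\ell L}.$$
The number of partitioned sets $U$ is at most $(erM/(\Lambda\ell))^{\Lambda\ell}\le e^{\Lambda\ell L}$.

(d) The hypothesis forces $|T|>32\ell$. The number of pairs $(v,a)$ with $(v,\pi_a(v))\in Z$ has mean $p|Z|/2$. It falls below half its mean with probability at most $e^{-p|Z|/16}\le e^{-2L|T|}$. For a given size of $T$, there are at most $2^{r^2}e^{L|T|}$ choices of $T$, its partition and $Z$. In a simple graph, distinct pairs $(v,a)$ give distinct adjacent pairs. ∎

We will often use the following consequence of (a). Let $|S|\ge\ell$, $\bar d=p|S|$, $T\subseteq S$ and $0<\delta\le1$. Then
$$\big|\{v\in S:\ |d_T(v)-p|T||>\delta\bar d\}\big|\le48\ell/\delta^2,\tag{6}$$
because each such vertex contributes at least $\delta^2\bar d/3$ to the sum in (a).

### 3.2 A spectral bound for all induced subgraphs

**Lemma 2.** *There is an absolute constant $C_1\ge1$ with the following property. Suppose that (a) holds, and that (b) holds with $\Lambda=2$. For every $S\subseteq\mathcal V$, every $\kappa\ge C_1L$ and every $f$ supported on $S$,*
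$$|f^{\rm T}Wf|\le C_1\sqrt{L/\kappa}\,\sum_{v\in S}\omega_vf_v^2,\qquad\omega_v=\max\{d_S(v),\kappa\}.$$

**Proof.** Normalize $\sum\omega_vf_v^2=1$, so that $\|f\|^2\le1/\kappa$. Put $m_i=2^i\lceil\ell\rceil$. Order $S$ by decreasing $|f_v|$, and let $U_i$ consist of the first $\min\{m_i,|S|\}$ vertices. Let $T_0=U_0$ and $T_i=U_i\setminus U_{i-1}$, keeping only the nonempty blocks.

Orient the edges inside $U_0$ by (b). The Cauchy–Schwarz inequality gives
$$|f_{U_0}^{\rm T}Wf_{U_0}|\le2\sum_{v\to w}|f_vf_w|+pm_0\|f\|^2\le2\sqrt{2\psi(2)L/\kappa}+2L/\kappa.$$

The rest of $f^{\rm T}Wf$ is $\sum_{i\ge1}f_{T_i}^{\rm T}W(f_{U_i}+f_{U_{i-1}})$. Let $b_i=\max_{v\in T_i}|f_v|$. The vector $f_{T_i}$ is $b_i$ times an average of differences of two indicators of subsets of $T_i$. By (a), the $i$th term has modulus at most
$$4b_i\max_{T\subseteq T_i}\sum_{v\in U_i}|f_v|\,\big|d_T(v)-p|T|\big|\le16b_i\sqrt{m_iLq_i},$$
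where $q_i=\sum_v(d_{T_i}(v)+pm_i)f_v^2$.

Set $D_i=\kappa$ if $pm_i<\kappa$, and $D_i=p|S|$ otherwise. Since $m_i<2|S|$, we have $D_i\ge\kappa/2$ and $\sum_ipm_i/D_i\le6$. Hence $\sum_iq_i/D_i\le8/\kappa$.

The block $T_{i-1}$ has at least $m_i/4$ vertices, and at least $m_i/8$ of them have $\omega_v\ge D_i/2$. This is immediate if $pm_i<\kappa$. Otherwise (6) leaves at most $192\ell\le m_i/8$ exceptions, provided that $C_1\ge1536$. As $|f_v|\ge b_i$ on $T_{i-1}$, we obtain $\sum_im_iD_ib_i^2\le16$.

By Cauchy–Schwarz, the terms with $i\ge1$ sum to at most $64\sqrt{8L/\kappa}$. ∎

## 4 Consensus protocol

### 4.1 Gain design

The next two lemmas restate the criterion of [5] in the form that we need.

**Lemma 3.** *For $0<\epsilon<1/\mu$, there are $K$ and $P\succ0$, depending only on $(A,B,\epsilon)$, with the following property. Suppose that the Laplacian in (3) is self-adjoint for an inner product with weights $\omega_i\ge1$. Suppose also that its eigenvalues on the orthogonal complement of $\mathbf 1$ lie in $[1-\epsilon,1+\epsilon]$. Then one step of (3) multiplies*
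$$V=\min_z\sum_i\omega_i\|x_i-z\|_P^2$$
*by at most $(\epsilon\mu)^{2/n}$, and $|u_i|\le2\|KP^{-1/2}\|\sqrt V$.*

**Proof.** Let $\sigma=(\epsilon\mu)^{-1/n}>1$ and
$$P^{-1}=\sum_{t\ge1}(\sigma A)^{-t}BB^{\rm T}\big((\sigma A)^{-t}\big)^{\rm T},\qquad b=B^{\rm T}PB,\qquad K=-B^{\rm T}PA/b.$$
Then $\sigma^2AP^{-1}A^{\rm T}=P^{-1}+BB^{\rm T}$. Taking determinants gives $1+b=\epsilon^{-2}$. Taking inverses gives
$$\sigma^{-2}P=A^{\rm T}\big(P-PBB^{\rm T}P/(1+b)\big)A.$$
For $|\lambda-1|\le\epsilon$, it follows that
$$(A+\lambda BK)^{\rm T}P(A+\lambda BK)=A^{\rm T}\Big(P-\frac{1-(1-\lambda)^2}{b}PBB^{\rm T}P\Big)A\preceq\sigma^{-2}P.$$

In an orthonormal eigenbasis of the Laplacian, $V$ is the sum of the squared $P$-norms of the nonconstant modes. Each mode is multiplied by $A+\lambda BK$, and its input is $\lambda K$ times its state. Both claims follow. ∎

**Lemma 4.** *A graph is $F$-tolerant if and only if $\beta(S)<1/\mu$ for every survivor set $S$.*

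**Proof.** Sufficiency follows from Lemma 3 with $\omega_i=1$. Conversely, agreement requires $A+\lambda BK$ to be Schur stable for each eigenvalue $\lambda$ of $\mathcal L$ on $\mathbf 1^\perp$. With $c=-KA^{-1}B$, we have $\det(A+\lambda BK)=(1-c\lambda)\det A$. Hence $|1-c\lambda|<1/\mu$ for all these eigenvalues. If $|S|\ge2$, this gives $c>0$ and $\|\Pi-c\mathcal L\|<1/\mu$. If $|S|=1$, then $\beta(S)=0$. ∎

### 4.2 A protocol without gain updates

**Theorem 1.** *For every $F\ge1$ and all sufficiently large $M$, there is a regular graph of degree at most $F+C\mu^2\ln(2\mu F)$ with the following property. Take $K,P$ from Lemma 3 with $\epsilon=1/(2\mu)$, and use the weights $a_{ij}(t)=1/|\mathcal N_i(t)|$. For every sequence of survivor sets $S(0)\supseteq S(1)\supseteq\cdots$, the function*
$$V(t)=\min_z\sum_{i\in S(t)}|\mathcal N_i(t)|\,\|x_i(t)-z\|_P^2$$
*satisfies $V(t)\le4^{-t/n}V(0)$. The input constraints hold at all times if $2\|KP^{-1/2}\|\sqrt{V(0)}\le\bar u$.*

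**Proof.** Take the least even $d$ that is large enough for Lemma 1(a),(b) with $\Lambda=2$ and satisfies $d-F\ge4C_1^2\mu^2\ln d$. Then $d\le F+C\mu^2\ln(2\mu F)$.

Every survivor set $S$ induces minimum degree at least $\kappa=d-F$. Let $D={\rm diag}(d_S(v))_{v\in S}$. By Lemma 2, the matrix $D^{-1/2}\mathcal A_{SS}D^{-1/2}$ is within $\epsilon$ of a positive semidefinite matrix of rank one. By Weyl's inequalities, all its eigenvalues except the largest, which is $1$, lie in $[-\epsilon,\epsilon]$.

Lemma 3 therefore applies with $\omega_i=d_S(i)$. Isolating further agents removes terms from $V$ and lowers the remaining weights, so it cannot increase $V$. ∎

## 5 Theoretical analysis

Both bounds in this section obtain their constant from the identity
$$h(0,\lambda)=h(e\lambda,\lambda)=\lambda.$$
It says that having no neighbor in a random set and having $e$ times the expected number are equally rare, to exponential order.

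### 5.1 Lower bound analysis

**Theorem 2.** *Fix $\mu$ and $0<c<\max\{\frac12,e(\mu^2-1)\}$. If $F$ is sufficiently large and $M\ge M_0(F)$, then no graph on $M$ agents with maximum degree at most $F+c\ln F$ is $F$-tolerant. If $c<\frac12$, every such graph has a disconnected survivor set.*

**Proof.** Fix a small $\eta>0$ and put
$$k=\lceil c\ln F\rceil,\quad d=F+k,\quad L=\ln d,\quad\lambda=(1-\eta)L,\quad j=\lfloor e\lambda\rfloor.$$
Here $o(1)$ refers to $F\to\infty$, with $M$ sufficiently large in terms of $F$. Every nonempty set that induces minimum degree at least $k$ is a survivor set.

We may suppose that all survivor sets are connected. Then every degree exceeds $F$, since otherwise the neighbors of some vertex could all be attacked.

**Step 1: Few vertices have similar neighborhoods.** Call $v$ *dense* if its ball of radius two has a nonempty $k$-core. Two dense vertices at distance at least six would give a disconnected survivor set. Hence at most $d^8$ vertices are dense or adjacent to a dense vertex. Call the other vertices *ordinary*.

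Call two vertices *close* if they have at least $d/L^2$ common neighbors. Suppose that $v$ is not dense and that $m$ vertices are close to it. These vertices and the neighbors of $v$ span at most $k(m+d)$ edges. Thus $md/L^2\le2k(m+d)$, which gives $m=O(L^3)$.

**Step 2: Three random sets.** Put each vertex in $U_0$ independently with probability $\lambda/d$. Let $T_0$ and $H_0$ consist of the vertices outside $U_0$ with exactly $0$ and exactly $j$ neighbors in $U_0$, respectively. Write $b_t=e^{-\lambda}\lambda^t/t!$. By Stirling's formula,
$$b_0=d^{-1+\eta},\qquad b_j=d^{-1+\eta-o(1)},\qquad b_{j-1}=(e+o(1))b_j.$$

Take at most three vertices $v_i$, no two of them close, and integers $0\le t_i\le j$. We claim that
$$\Pr\big(v_i\notin U_0\text{ and }d_{U_0}(v_i)=t_i\text{ for all }i\big)=(1+o(1))\prod_ib_{t_i}.\tag{7}$$

Let $\Omega$ contain the $v_i$ and all vertices adjacent to two of them. Then $|\Omega|=O(d/L^2)$. Outside $\Omega$, the neighborhoods are disjoint and have size $d-O(d/L^2)$. Their counts are independent and take each value $t\le j$ with probability $(1+o(1))b_t$.

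Let $y=|U_0\cap\Omega|$, a binomial variable of mean $O(1/L)$. The case $y=0$ contributes the right side of (7). Since $b_{t-1}\le eb_t$ for $t\le j$, the other cases contribute a relative amount $O(\mathbb E[e^{3y}\mathbf 1_{y\ge1}])=o(1)$. This proves (7). If we condition on a common neighbor of the $v_i$ lying in $U_0$, the same proof applies with $t_i-1$ in place of $t_i$.

Consider the following five triples.

| $Y$ | $T_0$ | $H_0$ | $T_0$ | $U_0$ | $U_0$ |
|---|---|---|---|---|---|
| $Y'$ | $T_0$ | $T_0$ | $H_0$ | $H_0$ | $U_0$ |
| $D$ | $db_0$ | $db_0$ | $db_j$ | $db_{j-1}$ | $\lambda$ |

For ordinary $v$, conditional on $v\in Y$, the first two moments of $d_{Y'}(v)/D$ are $1+o(1)$. In the last case the count is binomial. In the other cases this follows from (7). Indeed, only $O(L^3)=o(D)$ neighbors of $v$ are close to $v$ or to any given neighbor of $v$.

As $M\to\infty$, the sizes of the three sets concentrate, because membership is determined locally. By Markov's inequality, we can therefore fix an outcome with
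$$|U_0|\sim M\lambda/d,\qquad|T_0|\sim Mb_0,\qquad|H_0|\sim Mb_j,$$
and, for all five triples,
$$\sum_{v\in Y}\big(d_{Y'}(v)/D-1\big)^2=o(|Y|).\tag{8}$$

This has two consequences. Any $o(|Y|)$ vertices of $Y$ meet only an $o(1)$ fraction of the edges between $Y$ and $Y'$. If an $o(1)$ fraction of these edges is deleted, all but $o(|Y|)$ vertices of $Y$ keep $(1+o(1))D$ of them.

**Step 3: The attack.** Let $T$ be the $k$-core of $T_0$. Forming it deletes an $o(1)$ fraction of the edges in $T_0$, so $|T|\sim|T_0|$.

If $c<\frac12$ and $\eta$ is small, then $U_0$ spans $(1+o(1))\lambda|U_0|/2>k|U_0|$ edges. Its $k$-core is nonempty and has no edge to $T$. Their union is a disconnected survivor set, which proves the theorem for $c<\frac12$.

Now let $c<e(\mu^2-1)$. Let $H_1$ consist of the vertices of $H_0$ with at least $k$ neighbors in $T$. By (8), $|H_1|\sim|H_0|$. Each vertex of $H_0$ has exactly $j$ neighbors in $U_0$, so almost all vertices of $U_0$ have $(1+o(1))db_{j-1}$ neighbors in $H_1$.

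Form $H$ by keeping each vertex of $H_1$ independently with probability $(1+\eta)k/(db_{j-1})$. Let $U$ consist of the vertices of $U_0$ with at least $k$ neighbors in $H$. By the Chernoff and Markov inequalities, some outcome satisfies
$$|U|\sim M\lambda/d,\qquad|H|\sim(1+\eta)kM/(ed).$$

The set $S=U\cup H\cup T$ induces minimum degree at least $k$, so it is a survivor set. No edge joins $U$ to $T$. Every Laplacian on $S$ therefore satisfies
$$\frac{|U||T|}{|S|}=|\mathbf 1_U^{\rm T}(\Pi-\mathcal L)\mathbf 1_T|\le\|\Pi-\mathcal L\|\,\|\Pi\mathbf 1_U\|\,\|\Pi\mathbf 1_T\|.$$
Since $|H|=o(|T|)$, we obtain
$$\beta(S)^{-2}\le\Big(1+\frac{|H|}{|T|}\Big)\Big(1+\frac{|H|}{|U|}\Big)=1+\frac{(1+\eta)c}{(1-\eta)e}+o(1).$$
For small $\eta$ and large $F$, this is less than $\mu^2$. Lemma 4 completes the proof. ∎

### 5.2 Upper bound analysis

We show that, on a random regular network, no attack is asymptotically more harmful than the one above. Three lemmas precede the theorem. The first supplies the constant.

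**Lemma 5.** *Fix $\lambda_i\ge0$, real numbers $\phi_i$ and $\tau>0$. Consider finitely many nonnegative vectors $x$ with $\sum_ih(x_i,\lambda_i)\le\tau$. There is one real number $m$ such that all of them satisfy*
$$\Big(\sum_i\phi_ix_i-m\Big)^2\le e\tau\sum_i\phi_i^2x_i.$$

**Proof.** We first show that, for scalars $x,x'\ge0$ and $0<t\le\frac12$,
$$\frac{(x-x')^2}{x/(1-t)+x'/t}\le h(x,\lambda)+(e-1)h(x',\lambda).\tag{9}$$
The case $\lambda=0$ is trivial, so by homogeneity take $\lambda=1$.

**Case 1: $x\le x'$.** The denominator is at least $2(x+x')$. With $\bar x=(x+x')/2$, Pinsker's inequality gives
$$h(x,1)+h(x',1)\ge h(x,\bar x)+h(x',\bar x)\ge\frac{(x-x')^2}{2(x+x')}.$$

**Case 2: $x>x'$.** Put $a=\sqrt x$, $b=\sqrt{x'}$ and $g(z)=h(z^2,1)$. The denominator is at least $(a+b)^2$, so it suffices to prove
$$(a-b)^2\le g(a)+(e-1)g(b).$$

We have $g(1)=g'(1)=0$, and $g''(z)=4+4\ln z$ is increasing. Hence $g(z)/(z-1)^2$ is increasing, with value $1$ at $0$ and limit $2$ at $1$. In particular $g(z)\ge(z-1)^2$, which settles the cases $b\ge1$ and $a\le1$. Suppose now that $b<1<a$.

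If $b\le\frac14$, then $g(b)-(1-b)=b(1-b+2b\ln b)\ge0$. Indeed, the bracket decreases on $(0,\frac14]$ to $\frac34-\ln2>0$. Convexity and (4) give
$$(a-b)^2\le(1-b)a^2+b(a-1)^2\le g(a)+(e-1)(1-b),$$
as required.

If $b>\frac14$, then $g(b)/(1-b)^2\ge\frac{16}9g(\frac14)\ge\frac43>\frac2{e-1}$. Therefore
$$(a-b)^2\le2(a-1)^2+2(1-b)^2\le g(a)+(e-1)g(b).$$
This proves (9).

For two of the given vectors, put $z=\sum\phi_ix_i$ and $q=\sum\phi_i^2x_i$, and define $z',q'$ likewise. Cauchy–Schwarz and (9) give
$$(z-z')^2\le e\tau\big(q/(1-t)+q'/t\big).$$
By symmetry this holds for all $0<t<1$. Taking the infimum over $t$ gives $|z-z'|\le\sqrt{e\tau q}+\sqrt{e\tau q'}$. The intervals with centers $z$ and radii $\sqrt{e\tau q}$ thus intersect pairwise, so they have a common point. ∎

The next two lemmas share the following setting. Fix $\eta\in(0,1)$, then take $\theta>0$ sufficiently small, then $d$ sufficiently large, and finally $M$ sufficiently large. The symbols $O(\cdot)$ and $o(\cdot)$ now refer to $\theta\to0$ with $\eta$ and $\Lambda$ fixed. They are uniform in $d$, $M$ and all vertex sets. We use Lemma 1 for finitely many parameter triples, which depend only on $\eta$ and $\theta$, and we fix a graph that has all these properties.

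Let $S$ induce minimum degree at least $k=\theta^{-2}L$. Put $s=|S|$ and $\bar d=ps$. Property (b) gives $s>\ell$. By (a) and the inequality $(x-\lambda)^2/(x+\lambda)\ge x-3\lambda$, the average degree in $S$ is at most $3\bar d+16L$. Consequently,
$$\bar d\ge k/4,\qquad\ell/s\le4\theta^2,\qquad\sum_{v\in S}d_S(v)\le4ps^2.\tag{10}$$

The Laplacians in (1) form a closed convex cone. By duality, there is a symmetric matrix $X$ of trace norm at most one with $\langle X,\Pi\rangle=\beta(S)$ and $\langle X,\mathcal L\rangle\le0$ on that cone. Replace $X$ by $\Pi X\Pi$ and write $y_v=X_{vv}$. Then
$$X\mathbf 1=0,\quad\|y\|_1\le1,\quad\sum_vy_v=\beta(S),\quad y_v+y_w\le2X_{vw}\ \text{ on edges of }\mathcal G[S].\tag{11}$$

**Lemma 6.** *For fixed $\Lambda$ and every $U\subseteq S$ with $|U|\le\Lambda\ell$,*
$$\sum_{v\in U}y_v^+\le(\sqrt e+\eta+o(1))\theta.$$

**Proof.** Passing to a subset, we may assume $y_v>0$ on $U$. Orient the edges meeting $U$ by (b). For $v\in U$, let $n_v$ be the number of its out-neighbors in $S$. Then $n_v\ge d_S(v)-O(L)\ge(1-o(1))k$.

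Define an $S\times S$ matrix by $Q_{vw}=1/n_v$ if $v\in U$ and $v\to w$, and $Q_{vw}=0$ otherwise. Its rows in $U$ sum to one, and its column sums are $O(\theta^2)$. Hence $\|Q\|=O(\theta)$.

Put $E=Q\Pi$, whose nonzero rows lie in $U$. Summing the edge inequalities in (11) with weights $Q_{vw}$ gives
$$\sum_{v\in U}y_v\le\langle E+E^{\rm T},X\rangle+O(\theta^2)\le\|E\|+2\|E_{UU}\|+O(\theta^2).\tag{12}$$

**Step 1: Small blocks are negligible.** We claim that
$$\|Q_{U'S}\|=o(\theta)\ \text{ if }|U'|\le\sqrt\theta\,\ell,\qquad\|Q_{U\Omega}\|=o(\theta)\ \text{ if }|\Omega|=O(\ell).\tag{13}$$

For the first bound, orient the edges meeting $U'$ again, using (b) with parameter $\sqrt\theta$. The new in-degrees are $o(L)$. Split $Q_{U'S}$ according to whether the two orientations agree. One part has row sums at most one and column sums $o(\theta^2)$. The other has row sums $o(\theta^2)$ and column sums $O(\theta^2)$. The Schur test applies to both.

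For the second bound, the entries of $Q_{U\Omega}$ sum to $O(\theta^2\ell)$. Only $O(\theta\ell)$ rows have sum above $\theta$, and the first bound covers them. The other rows form a matrix of norm $O(\theta^{3/2})$.

In particular, $\|E_{UU}\|\le\|Q_{UU}\|+|U|/s=o(\theta)$.

**Step 2: Discretization.** It remains to bound $\|\Pi Q^{\rm T}f\|$ for a unit vector $f$ supported on $U$. We make three changes to $f$.

- Set to zero the coordinates with $f_v^2>1/(\theta\ell)$. There are at most $\theta\ell$ of them, so (13) applies.
- Set to zero the coordinates with $n_v>k/\theta$. These rows of $Q$ form a matrix of norm $O(\theta^{3/2})$.
- Round $\phi_v=f_v/n_v$ toward zero to a multiple of $\theta^2/(k\sqrt\ell)$. This moves $f$ by at most $\sqrt\Lambda\,\theta$.

Together these changes move $Q^{\rm T}f$ by $o(\theta)$. Afterwards $\|f\|\le1$, and $\phi$ takes at most $5\theta^{-3}$ values.

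**Step 3: The main term.** Apply (c) to the level sets of $\phi$ on $U$. Let $\Omega\subseteq S$ consist of $U$ and the exceptional vertices, so that $|\Omega|=O(\ell)$. For $w\in S\setminus\Omega$, let $z_w$ and $q_w$ be the sums of $\phi_v$ and $\phi_v^2$ over the neighbors $v$ of $w$ in $U$.

Lemma 5 gives a number $m$ with $(z_w-m)^2\le e(1+\eta)Lq_w$ for all these $w$. Also,
$$\sum_wq_w\le\sum_{v\in U}d_S(v)f_v^2/n_v^2\le(1+o(1))/k.$$
Hence $\|z-m\mathbf 1\|\le(\sqrt e+\eta+o(1))\theta$ on $S\setminus\Omega$.

On this set, $z$ differs from $Q^{\rm T}f$ only through the edges directed into $U$. By (4) and (c), $d_U(w)=O(L)$ for $w\in S\setminus\Omega$. The matrix with entries $1/n_v$ on those edges thus has row and column sums $O(\theta^2)$. The difference therefore has norm $O(\theta^2)$.

It follows that $\|z\|=O(\theta)$ and $|m|\sqrt{s-|\Omega|}=O(\theta)$. By (10), $|m|\sqrt{|\Omega|}=O(\theta^2)$. Using (13) on $\Omega$, we conclude that
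$$\|\Pi Q^{\rm T}f\|\le\|Q^{\rm T}f-m\mathbf 1\|\le(\sqrt e+\eta+o(1))\theta.$$
Substitution in (12) proves the lemma. ∎

**Lemma 7.** *For $\theta\le\theta_0(\eta)$, we have $\beta(S)\le(\sqrt e+C\sqrt\eta)\theta$.*

**Proof.** We first derive a general inequality. Let $T\subseteq S$ and $\delta\in\{1/24,\eta\}$. Let $U_1$ consist of the vertices of $S$ that are exceptional in (6) for $T$ or for $S$ itself. Put
$$R=S\setminus U_1,\qquad U_2=\{v\in S:\ d_{U_1}(v)>2\delta\bar d\}.$$
Then $|U_1|\le96\ell/\delta^2$. For small $\theta$ we have $p|U_1|\le\delta\bar d$, so (6) also gives $|U_2|\le48\ell/\delta^2$.

Sum the edge inequalities in (11) over the adjacent pairs in $(T\cap R)\times R$, and divide by $\bar d$. Write the left side as $\sum c_vy_v$, and put $t_v=\mathbf 1_T(v)+|T|/s\le2$. Then $0\le c_v\le t_v+2\delta$ everywhere, and $c_v\ge t_v-6\delta$ outside $U_1\cup U_2$.

On the right side, substitute $\mathcal A=W+p\mathbf 1\mathbf 1^{\rm T}$. Lemma 2 with $\kappa=\bar d$ gives $\|W_{RR}\|\le2C_1\sqrt{L\bar d}$. Using $X\mathbf 1=0$, and Lemma 6 on $U_1\cup U_2$, we obtain
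$$\begin{aligned}\sum_{v\in T}y_v+\frac{|T|}s\beta(S)\le{}&4C_1\sqrt{L/\bar d}-\frac2s\mathbf 1_{T\cap R}^{\rm T}X\mathbf 1_{U_1}\\&+6\delta\|y\|_1+2(\sqrt e+\eta+o(1))\theta.\end{aligned}\tag{14}$$

Take $T=\{v:y_v>0\}$ and $\delta=1/24$. Since $\beta(S)\ge0$, the left side is at least $\|y\|_1/2$. The term containing $X$ is at most $2\sqrt{|U_1|/s}\le C\theta$. Therefore
$$\|y\|_1\le C\theta.\tag{15}$$

**Case 1: $\bar d\ge k/\eta$.** Take $T=S$ and $\delta=\eta$ in (14). Now $\sqrt{L/\bar d}\le\sqrt\eta\,\theta$, and the term containing $X$ equals $\frac2s\mathbf 1_{U_1}^{\rm T}X\mathbf 1_{U_1}=O(\theta^2)$. Together with (15), this gives the claim.

**Case 2: $\bar d<k/\eta$.** Put $\zeta=\eta^2\theta^3$, so that $\zeta s/\ell\le\eta\theta$. By the spectral theorem, $X_{vw}=\xi_v^{\rm T}\Sigma\xi_w$, where $\Sigma$ is a diagonal matrix of signs and $\sum_v\|\xi_v\|^2\le1$. Let
$$S'=\{v:\|\xi_v\|^2\le1/\ell\},\qquad\Delta_{vw}=\tfrac12(y_v+y_w)-X_{vw}.$$
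Then $|S\setminus S'|\le\ell$. Moreover, $\Delta\le0$ on edges, and $|\Delta|\le2/\ell$ on $S'\times S'$.

We first approximate $\Delta$ using boundedly many vertex classes. Let $\Gamma$ have $N$ rows and independent centered Gaussian entries of variance $1/N$. Label $v\in S'$ by
$$\big(\sqrt\ell\,\Gamma\xi_v,\ \sqrt\ell\,\Gamma\Sigma\xi_v,\ \ell y_v\big).$$
Each label has mean squared norm at most $3$. The quantity $\ell(\Gamma\xi_v)^{\rm T}\Gamma\Sigma\xi_w$ has mean $\ell X_{vw}$ and variance at most $2/N$.

Round the labels to a grid in a large ball, replacing labels outside the ball by zero. Let $\tilde\Delta$ be the symmetrized estimate of $\Delta$ computed from the rounded labels. Call a pair *bad* if $|\Delta-\tilde\Delta|>\zeta/\ell$ there. By the Chebyshev and Markov inequalities, we can choose $N$, the radius and the mesh, in terms of $\zeta$ alone, so that each pair is bad with probability at most $\zeta/12$. By (10), some outcome has at most $\zeta s^2$ bad pairs and at most $\zeta ps^2$ bad adjacent pairs. Fix such an outcome. Its number of label classes is bounded in terms of $\zeta$.

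Let $Z$ be the set of pairs with $\tilde\Delta>\zeta/\ell$. Every adjacent pair in $Z$ is bad. Repeatedly delete from $S'$ a vertex with at most $32\ell$ remaining partners in $Z$, and let $T$ be what is left. If $T$ is nonempty, (d) applies to $Z\cap T^2$. In either case,
$$|Z\cap T^2|\le4\zeta s^2.$$

Put $Z'=Z\setminus T^2$. The deletion order orients $Z'$ with out-degrees at most $32\ell$, so $|Z'|\le64\ell s$. Let $U$ consist of $S\setminus S'$ and the vertices with more than $\eta s$ partners in $Z'$. Then $|U|\le(1+64/\eta)\ell$. Redefine $R=S\setminus U$. The Schur test, applied to the oriented matrix and its transpose, shows that the indicator matrix of $Z'\cap R^2$ has norm at most $2\sqrt{32\ell\eta s}$.

We now sum $\Delta$ over $R^2$ in three parts.

- On $Z'$, use $\Delta_{vw}\le\|\xi_v\|\|\xi_w\|+(|y_v|+|y_w|)/2$.
- On the other pairs that are bad or lie in $Z\cap T^2$, use $\Delta\le2/\ell$. There are at most $5\zeta s^2$ such pairs.
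- On all remaining pairs, $\Delta\le2\zeta/\ell$.

With (10) and (15), this gives
$$\sum_{v,w\in R}\Delta_{vw}\le2\sqrt{32\ell\eta s}+\eta s\|y\|_1+12\zeta s^2/\ell\le C\sqrt\eta\,\theta s.$$
Since $X\mathbf 1=0$, the left side equals $|R|\sum_{v\in R}y_v-\mathbf 1_U^{\rm T}X\mathbf 1_U$. As $|U|=O(\theta^2s)$, we obtain
$$\sum_{v\in R}y_v\le C\sqrt\eta\,\theta+O(\theta^2).$$
Lemma 6 bounds the sum over $U$, and (11) gives the claim. ∎

**Theorem 3.** *For every $\varepsilon>0$ there is $\mu_0$ with the following property. For each fixed $\mu\ge1$, all sufficiently large $F$ and all $M\ge M_0(F)$, there is an $F$-tolerant regular graph on $M$ agents of degree at most*
$$F+(e+\varepsilon)\max\{\mu,\mu_0\}^2\ln F.$$

**Proof.** With $C$ as in Lemma 7, choose $\eta$ so that $(\sqrt e+C\sqrt\eta)^2<e+\varepsilon/2$. Put $\mu_0=1/\theta_0(\eta)$ and
$$\theta^{-2}=(e+\varepsilon/2)\max\{\mu,\mu_0\}^2.$$
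Let $d$ be the least positive even integer with $d-F\ge\theta^{-2}\ln d$. As $F\to\infty$, we have $d=F+(\theta^{-2}+o(1))\ln F$.

Every survivor set of a $d$-regular graph induces minimum degree at least $\theta^{-2}\ln d$. For the graph fixed above, Lemma 7 gives $\beta(S)<1/\mu$ for all these sets. Lemma 4 shows that the graph is $F$-tolerant. ∎

Three comments relate these theorems to earlier work and record their scope.

1) **Tightness.** Let $D^*$ be the least maximum degree of an $F$-tolerant graph on $M$ agents. Since $\max\{\frac12,e(\mu^2-1)\}\ge\mu^2/3$, Theorems 2 and 3 give $D^*=F+\Theta(\mu^2\ln F)$ with absolute constants, for $F\ge F_0(\mu)$ and large $M$. Letting $M$, then $F$, then $\mu$ tend to infinity, the upper and lower iterated limits of $(D^*-F)/(\mu^2\ln F)$ both equal $e$.

2) **Comparison with the DMPC framework.** The convergence proof in [1] requires $A+\lambda BK$ to be Schur stable on all disagreement modes. For agents satisfying Assumption 1, below the degree in Theorem 2, some attack makes this impossible for every gain and every symmetric weighting. The attack isolates most of the agents, as the $F$-local model allows. Our positive results concern the linear term (3), and we make no claim about the online optimization in [1].

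3) **Other protocols.** The disconnection bound $F+(\frac12-o(1))\ln F$ applies to any protocol under which an isolated group that starts in agreement applies zero input. The bound involving $\mu$ is proved only for static gains and symmetric weights. The weights in Theorem 3 may depend on the whole survivor set, whereas those in Theorem 1 are local and in general not symmetric.

## 6 Examples

**Example 1: Tolerance without robustness.** The first simulation in [1] uses oscillators with $\mu=1$. Its graph consists of the triangles $\{1,2,3\}$ and $\{4,5,6\}$, joined by the edges $15$, $26$ and $34$. Although it is described there as $3$-robust, the two triangles show that it is not even $2$-robust.

It is nevertheless $2$-tolerant. Every survivor keeps a neighbor, so a disconnected survivor set would contain two edges with no edge between them. These would give a four-cycle in the complement graph. The complement is a six-cycle, so every survivor set is connected and Lemma 4 applies.

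**Example 2: Explicit networks.** A connected nonbipartite $d$-regular Ramanujan graph [12] has $\|W\|\le2\sqrt{d-1}$. The proof of Theorem 1 then applies whenever $d-F\ge4\mu\sqrt{d-1}$. For fixed $\mu$ and large $F$, this argument needs an excess of order $\mu\sqrt F$ over $F$. Theorem 1 reduces the excess to order $\mu^2\ln F$, using a random construction.

## 7 Conclusion

We have studied single-input agents without stable modes that isolate all adversarial agents and use a static gain with symmetric weights. For large $F$, sufficiently large networks need, and can achieve, maximum degree $F+\Theta(\mu^2\ln F)$. The coefficient tends to $e$ as the instability grows. For fixed dynamics, this is asymptotically half the lower bound $2F$ for $(F+1)$-robust networks.

Three questions remain open: 1) the exact coefficient for fixed $\mu$; 2) explicit networks of moderate size with logarithmic excess degree; and 3) the degree needed by dynamic or nonlinear protocols.
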